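# Estimating the Fraction of Missing Links in Latent Space Models from a Single Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observed network often contains only a fraction $p$ of the true edges, and an unrecorded edge looks the same as an absent one. Link prediction methods correct for this by dividing by $p$, which is taken as known or estimated from repeated measurements. We ask whether one network reveals $p$ when the complete network follows a logistic latent space model with unknown positions and unknown dimension $d$. We first show that $p$ is identifiable when there are more than $d+1$ types of nodes, and is not when there are exactly $d+1$. We then prove that, for $N$ nodes with degrees of order $D$, the minimax mean squared error is of order $\min(1,N/D^3)$. Consistent estimation is therefore possible if and only if $D\gg N^{1/3}$. The rate is attained by an edge-splitting estimator that is asymptotically normal with the Cramér–Rao variance. Not knowing $p$ leaves the rate of link prediction unchanged if and only if $D\gtrsim N^{1/2}$. For networks with $T$ layers, the consistency threshold drops to $(N/T)^{1/3}$. When the node parameters are continuously distributed, the rates of missing and spurious links can both be estimated from one network.

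*Keywords:* Edge splitting; Identifiability; Link prediction; Minimax rate

## 1 Introduction

Networks record the relationships among the units of a system, and the record is rarely complete. Survey respondents forget some of their contacts, and biological assays fail to detect some interactions (Kossinets 2006). Any statement about the density of the true network, or about the probability that two nodes are linked, then depends on the fraction $p$ of edges that were recorded.

The latent space model (Hoff et al. 2002; Ma et al. 2020) is a standard tool for predicting missing links. Zhang et al. (2025) recently proposed a network model averaging method (NetMA) that combines logistic latent space models of different dimensions. Their procedure fills unobserved pairs with zeros, fits each model to the thinned network, and divides the fitted probabilities by the known value of $p$. This last step raises a question. If a thinned latent space network were again a latent space network, the data could say nothing about $p$. If it is not, the discrepancy may reveal $p$ even when nobody knows which zeros are missing links.

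Existing work mostly brings in outside information. Hsieh et al. (2015) take the rate as given, and a recent study of logistic dot product graphs (arXiv:2612.24911) takes the set of observed pairs as given. Zhao et al. (2017) leave the error rates unknown and estimate a ranking of the pairs. Chang et al. (2022) prove that one noisy copy of an arbitrary graph does not determine its density, and they estimate the error rates from two or three replicates. Lewbel et al. (2025) use two reports on each pair. Peixoto (2018) gives a Bayesian reconstruction from one measurement under a block model prior. In binary regression with observed covariates, the link function is known to identify misclassification rates (Hausman et al. 1998; Ward et al. 2009). To our knowledge, there is no corresponding theory for latent space networks.

Two difficulties separate networks from regression. First, all covariates are latent, so the $N(d+1)$ node parameters might move to imitate a change in $p$. Second, when degrees are of order $D$, the trace left by $p$ has relative size only $D/N$. Squared errors in the node parameters are of size $1/D$, which is larger whenever $D\ll N^{1/2}$.

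In this paper, we determine when these difficulties can be overcome. A positivity argument shows that only block models with $d+1$ types can hide their missing links. Away from those models, we construct an estimator that attains the Cramér–Rao bound down to the threshold $D=N^{1/3}$, and we find the minimax rate of link prediction with unknown $p$. We then treat multi-layer networks and spurious links.

Two ingredients come from earlier work. The impossibility below $N^{1/3}$ is essentially the observation of Janson (2010) that variants of an inhomogeneous random graph are equivalent when $\sum P_{ij}^3\to0$. Our bias reduction adapts the device of evaluating Taylor polynomials at independent estimates (Koltchinskii and Li 2023), which is related to higher-order Neyman orthogonality (Mackey et al. 2018; Bonhomme et al. 2024).

## 2 Missing Links in Single-Layer Networks

### 2.1 Model framework

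The complete network has independent undirected edges with probabilities $P_{ij}$, and each edge is recorded independently with probability $p$. We observe only the resulting adjacency matrix $A$. For $i<j$,

$$A_{ij}\overset{\text{ind.}}{\sim}\text{Bernoulli}(pP_{ij}),\qquad \operatorname{logit}(P_{ij})=\log\rho+\alpha_i+\alpha_j+z_i^\top z_j. \tag{1}$$

Here $x_i=(\alpha_i,z_i)\in\mathbb R^{1+d}$ are fixed unknown parameters, and $\rho\in(0,1]$ sets the scale $D=N\rho$ of the degrees. Let $Z=(z_1,\dots,z_N)^\top$ and $J=I_N-1_N1_N^\top/N$. We take $JZ=Z$ and allow $d=0$.

It is convenient to absorb $p$ into the node effects. Put $a_i=\alpha_i+\frac12\log p$, $y_i=(a_i,z_i)$, $\kappa=\rho/p$ and $\theta=(\kappa,y_1,\dots,y_N)$. Then $pP_{ij}=\rho\, q_{ij}(\theta)$, where

$$q_{ij}(\theta)=\phi(\kappa,\eta_{ij}),\qquad \phi(\kappa,\eta)=\frac1{\kappa+e^{-\eta}},\qquad \eta_{ij}=a_i+a_j+z_i^\top z_j. \tag{2}$$

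These formulas also define the diagonals of the matrices $P$, $q$ and $\eta$. The node parameters are recovered from $\eta$ by

$$a=\frac{\eta1_N}{N}-\frac{1_N^\top\eta1_N}{2N^2}1_N,\qquad ZZ^\top=J\eta J. \tag{3}$$

**Remark 1:** For small $\kappa$ we have $\phi=e^\eta-\kappa e^{2\eta}+\cdots$. The first term does not involve $p$, so to first order missing links look like lower popularity. The information about $p$ comes from the second term.

**Remark 2:** We treat $\rho$ as known, but only its order matters. Multiplying $\rho$ by a constant merely shifts the unknown $\alpha_i$.

### 2.2 Estimation procedure

The procedure uses fixed bounds $d\le M$, $p\ge p_0$ and $\|x_i\|\le\mu$. Thus $\|y_i\|\le R=\mu+\frac12\log(1/p_0)$. For a symmetric matrix $X$ and a parameter direction $v=(v_0,v_1,\dots,v_N)$, write

$$|X|_2=\frac{\|X\|_F}{N},\quad |X|_\infty=\max_{ij}|X_{ij}|,\quad |v|_2^2=|v_0|^2+\frac1N\sum_i\|v_i\|^2,\quad |v|_\infty=|v_0|+\max_i\|v_i\|.$$

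Let $V\in\mathbb R^{N\times d}$ be the part of $v$ that moves $Z$. Translations and rotations of the positions are excluded by restricting $v$ to

$$\mathcal V(\theta)=\{v: V^\top1_N=0,\ Z^\top V\text{ is symmetric}\}.$$

Fix an integer $k\ge2$, and set $K=k!$, $\pi_0=1/\log N$ and $\epsilon=D^{-1/2}(\log N)^{M+4}$. The method proceeds as follows.

**Step 1:** Assign each pair $i<j$ independently to $\Psi_a$ or $\Psi_b$, with probability $\pi_0$ each, and otherwise to one of $K$ equally likely folds.

**Step 2:** Set the entries of $A$ outside $\Psi_a$ to zero and divide by $\pi_0\rho$. Let $\bar q$ keep the $r_N=\lceil(\log N)^{M+3}\rceil$ eigenvalues of this matrix that are largest in absolute value. For each $m\in\{0,\dots,M\}$ and each $\kappa'$ in a $1/N$-net of $[\rho,\rho/p_0]$, build a candidate as follows.

(a) Let $\eta^\circ_{ij}$ minimize $|\phi(\kappa',\cdot)-\bar q_{ij}|$ over $[-2R-R^2,\,2R+R^2]$.

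(b) Apply (3) to $\eta^\circ$, replacing $J\eta^\circ J$ by its best positive semidefinite approximation of rank at most $m$.

(c) Project each node's parameter onto the ball of radius $R$, and center the positions.

Among the candidates with $|q(\theta')-\bar q|_2\le\pi_0\epsilon$, keep one, $\theta'$, with the smallest $m$.

**Step 3:** Let $h_j'=(1,z_j')$, and let $\Lambda$ be an antiderivative of $\phi(\kappa',\cdot)$. For each node $i$, minimize the convex function

$$f_i(y)=\frac1{\pi_0N}\sum_{j:\{i,j\}\in\Psi_b}\left\{\Lambda(y^\top h_j'+a_j')-\rho^{-1}A_{ij}\,y^\top h_j'\right\}$$

over $\|y\|\le R$, and center the resulting positions. Together with $\kappa'$, this gives a pilot estimator $\tilde\theta$.

**Step 4:** Put $\tilde q=q(\tilde\theta)$ and $\tilde\omega_{ij}=1/\{\tilde q_{ij}(1-\rho\tilde q_{ij})\}$. Let $B_l$ be the $l$th derivative of $q$ at $\tilde\theta$ divided by $l!$, viewed as a matrix-valued $l$-linear map. For a union $G$ of folds, define the linear map

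$$L_GX=\operatorname*{argmin}_{v\in\mathcal V(\tilde\theta)}\sum_{\{i,j\}\in G}\tilde\omega_{ij}\,(X_{ij}-B_1[v]_{ij})^2.$$

If $G$ is a single fold, let $\hat\delta_G=L_G(A/\rho-\tilde q)$. If $G$ consists of $n!$ folds with $n\ge2$, split it into groups $G_1,\dots,G_n$ of $(n-1)!$ folds and let

$$\hat\delta_G=L_G\Big(A/\rho-\tilde q-\sum_{l=2}^nB_l[\hat\delta_{G_1},\dots,\hat\delta_{G_l}]\Big). \tag{4}$$

**Step 5:** With $G$ the union of all $K$ folds, put $\hat\theta=\tilde\theta+\hat\delta_G$. Estimate $1/p$ by $\hat\tau=\hat\kappa/\rho$, and let $1/\hat p$ be the point of $[1,1/p_0]$ nearest to $\hat\tau$. Predict links by $\operatorname{logit}(\hat P_{ij})=\log(\rho/\hat p)+\eta_{ij}(\hat\theta)$.

If a step is undefined, we set $\hat\tau=1$ and $\hat P=0$. The method needs only eigendecompositions, convex problems in at most $M+1$ variables, and linear least squares. Step 2 is a variant of the spectral initialization of Ma et al. (2020).

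### 2.3 Theoretical property

We first study identifiability, then the limiting distribution, and then minimax rates. All limits are taken as $N\to\infty$, with $M,\mu,p_0,c_0,k$ and $\gamma$ fixed.

**Assumption 1.** $d\le M$, $p\in[p_0,1]$, $\max_i\|x_i\|\le\mu$ and $Z^\top Z/N\succeq c_0I_d$, where $0<p_0<1$ and $c_0>0$.

**Assumption 2.** $N^{-1}\sum_i\min_{0\le l\le d}\|x_i-b_l\|^2\ge c_0$ for all $b_0,\dots,b_d\in\mathbb R^{1+d}$.

Assumption 1 is the usual boundedness and signal condition. Assumption 2 says that the nodes cannot be clustered almost perfectly into $d+1$ types. Both are verified for randomly drawn parameters in Section S2.

Let $\Omega_m$ be the set of all $\theta'$ with centered $m$-dimensional positions, $\kappa'\in[0,2/p_0]$ and $\max_i\|y_i'\|\le3R$. For $m\le d$, pad the positions of $\theta'$ with zeros, and let $\operatorname{dist}(\theta,\theta')$ be the minimum of $|\theta-\theta'|_2$ over orthogonal transformations of the positions.

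**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ such that (i) and (ii) hold for all large $N$.*

*(i) If $m\le d$ and $\theta'\in\Omega_m$, then*
$$\operatorname{dist}(\theta,\theta')^2\le \frac{C}{N^2}\sum_{i<j}\{q_{ij}(\theta)-q_{ij}(\theta')\}^2 .$$

*(ii) If $m\le M$, $\theta'\in\Omega_m$ and $\kappa'\le\kappa$, then $\kappa-\kappa'\le C|q(\theta)-q(\theta')|_2$.*

*Conversely, suppose that Assumption 1 holds and the $x_i$ take only $d+1$ values. Then every $p'\le1$ close enough to $p$ gives the same distribution of $A$ with some $d$-dimensional node parameters.*

By part (i), two parameter values that satisfy the assumptions and give the same distribution have the same $p$ and $d$. To see this, take $\theta$ to be the one of larger dimension.

Part (ii) bears on zero-filling. An ordinary logistic model for $A$ corresponds to $\kappa'=\rho$. Hence every such fit in $\Omega_m$, once divided by $p$, has relative squared error at least a constant times $\rho^2(1-p)^2$, whatever its dimension $m\le M$. For fixed $p<1$, this exceeds the order $1/D$ as soon as $D\gg N^{2/3}$.

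**Assumption 3.** $N\le D^{k-\gamma}$ for some $\gamma>0$.

Assumption 3 ties the number of correction steps to the sparsity. Any polynomial growth of $D$ is covered by some $k$, and $k=4$ covers all $D\ge N^{2/7}$.

Let $\mathcal I$ be the efficient Fisher information for $p$. This is the smallest Fisher information along a path on which $p$ moves at unit speed and the node parameters move freely.

**Theorem 2.** *Under Assumptions 1–3, $\mathcal I\asymp D^3/N$ and*
$$p^2\mathcal I^{1/2}(\hat\tau-1/p)\to N(0,1)$$
*in distribution. If also $D^3/N\to\infty$, then $\mathcal I^{1/2}(1/\hat\tau-p)\to N(0,1)$.*

Theorem 2 shows that the Cramér–Rao bound is attained without knowing $d$ or the positions. The proof also gives a valid standard error for $\hat\tau$, namely $(\tilde\iota D^3/N)^{-1/2}$, where

$$\tilde\iota=\min_{v:\,v_0=1}\frac1{N^2}\sum_{\{i,j\}\in G}\tilde\omega_{ij}B_1[v]_{ij}^2$$

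and $G$ is as in Step 5. The case $p=1$ is included, so one can test whether any links are missing.

For the next result, suprema are over all parameters satisfying Assumptions 1 and 2. To exclude a degenerate class, we suppose that for every large $N$ some configuration satisfies them with $(\mu/2,2c_0)$ in place of $(\mu,c_0)$. Note that $\|P\|_F\asymp D$.

**Theorem 3.** *Under Assumption 3,*
$$\inf_{\check p}\sup\mathbb E(\check p-p)^2\asymp\min\Big(1,\frac N{D^3}\Big),\qquad \inf_{\check P}\sup\frac{\mathbb E\|\check P-P\|_F^2}{D^2}\asymp\frac1D+\min\Big(1,\frac N{D^3}\Big),$$
*and $\hat p$ and $\hat P$ attain these rates. If $p$ is known, the second rate is $1/D$. The lower bounds require only $D\ge1$.*

Theorem 3 gives three regimes.

| Degree | Estimation of $p$ | Relative prediction risk |
|---|---|---|
| $D\lesssim N^{1/3}$ | no consistent estimator | $1$ |
| $N^{1/3}\ll D\ll N^{1/2}$ | mean squared error $N/D^3$ | $N/D^3$ |
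| $D\gtrsim N^{1/2}$ | mean squared error $N/D^3$ | $1/D$, as if $p$ were known |

The proofs of Theorems 1–3 are given in the Supplementary Material.

## 3 Missing Links in Multi-Layer Networks

### 3.1 Model framework and estimation procedure

Suppose that $T$ independent layers on the same nodes follow Model (1), with common $p$ and $\rho$. Each layer has its own positions and dimension. The popularity parameters may be shared, as in Zhang et al. (2025), or may differ. The layers are not replicates, because each has its own true edges.

Apply Steps 1–5 to each layer with independent splits, obtaining $\hat\tau_t$ and $\tilde\iota_t$. We combine the layers by

$$\hat\tau_\dagger=\frac{\sum_t\tilde\iota_t\hat\tau_t}{\sum_t\tilde\iota_t},$$

and define $\hat p_\dagger$ by truncation as before.

### 3.2 Theoretical property

Let $\mathcal I_t$ be the efficient information in layer $t$ alone.

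**Theorem 4.** *Suppose that every layer satisfies Assumptions 1 and 2, and that $TN\le D^{k-\gamma}$. Then*
$$p^2\Big(\sum_t\mathcal I_t\Big)^{1/2}(\hat\tau_\dagger-1/p)\to N(0,1)$$
*in distribution. The minimax mean squared error for $p$ is of order $\min\{1,N/(TD^3)\}$, whether or not popularity is shared, and $\hat p_\dagger$ attains it.*

Thus $p$ can be estimated consistently exactly when $D\gg(N/T)^{1/3}$, even if no single layer allows this. Pooling works because the bias of each $\hat\tau_t$ is far smaller than its standard deviation.

## 4 Networks with Spurious Links

Suppose now that each non-edge is also recorded as an edge, with unknown probability $\rho\beta$. We take $\beta\in[0,1]$ and $p^*=p-\rho\beta\ge p_0$. Then $\mathbb EA_{ij}=\rho\beta+p^*P_{ij}$. Hence $\mathbb EA_{ij}=\rho q_{ij}$ as in (2), with $p^*$ in place of $p$ and

$$\phi(\kappa,\beta,\eta)=\beta+\frac1{\kappa+e^{-\eta}}.$$

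We apply Steps 1–5 with the pair $(\kappa,\beta)$ in place of $\kappa$, using a net of its admissible values in Step 2. This gives $\hat\beta$ and $\hat p^*$, and we put $\hat p=\hat p^*+\rho\hat\beta$.

**Assumption 4.** The dimension $d\ge1$ is fixed, and the empirical distribution of the $x_i$ converges weakly to a distribution whose support has nonempty interior.

Assumption 4 replaces Assumption 2. It holds almost surely when the node parameters are drawn from a continuous density with compact support.

**Theorem 5.** *Under Assumptions 1, 3 and 4,*
$$\hat\beta-\beta=O_p\{(ND)^{-1/2}\},\qquad \hat p-p=O_p\{(N/D^3)^{1/2}\}.$$

For arbitrary graphs, Chang et al. (2022) use three replicates to estimate both error rates. Under the latent space model, one network suffices when $D\gg N^{1/3}$. The spurious rate is easier: $\beta$ can be estimated at every polynomial degree.

## 5 Discussion

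We have shown that a latent space network carries information about its own incompleteness, and we have found the degrees at which this information can be used.

The information comes from the logistic link. With an exponential link, $p$ is absorbed by the node effects at every density. The warning of Hastie and Fithian (2013) about identification through a parametric link therefore applies here as well, and a replicate measurement remains the safer source when one is available.

The results are asymptotic, and we report no numerical study. The logarithmic tuning constants and the $k!$ folds were chosen to simplify the proofs and would need refinement in practice. Node-specific recording rates and latent dimensions too weak to satisfy Assumption 1 remain open.

# Supplementary Material

## S1 Proof of Theoretical Results

Throughout, $N$ is large and $c,C$ are positive constants. "With high probability" means with probability at least $1-N^{-r}$, where $r$ is an arbitrary fixed number on which the constants may depend. For matrices, $\|\cdot\|$ is the spectral norm, and scalar functions act entrywise. We write $\phi_\eta=\partial\phi/\partial\eta$ and $h_j=(1,z_j)$. We use two published lemmas.

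**Lemma 1** (Tu et al. 2016, Lemma 5.4). *If $Z,Z'\in\mathbb R^{N\times d}$ and $Z$ has smallest singular value $\sigma>0$, then*
$$\min_{O^\top O=I}\|Z'-ZO\|_F^2\le\frac{\|Z'Z'^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\sigma^2}.$$

**Lemma 2** (Tropp 2012, Theorem 1.4). *Let $X_e$ be independent, centered, symmetric $n\times n$ matrices with $\|X_e\|\le b$ and $\|\sum_e\mathbb EX_e^2\|\le\sigma^2$. Then*
$$\mathbb P\Big(\Big\|\sum_eX_e\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

### S1.1 Proof of Theorem 1

Write $q'=q(\theta')$ and $s=\kappa'-\kappa$. We first show that

$$|s|\le C|q-q'|_2\qquad\text{whenever } m\le d \text{ or } s\le0. \tag{S1}$$

Suppose not. Then there is a sequence of instances with $s\ne0$ and $|q-q'|_2=o(|s|)$. Since $q$ and $q'$ are bounded below,

$$|e^{-\eta}-e^{-\eta'}-s|_2=|1/q-1/q'|_2=o(|s|). \tag{S2}$$

Pass to a subsequence on which $d$, $m$ and the sign of $s$ are constant, $s\to s_*$, and the empirical distribution of $(y_i,y_i')$ converges weakly to some $\nu$. By Assumption 2, $y$ takes at least $d+2$ values on the support of $\nu$.

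*Case 1: $s_*\ne0$.* By (S2) and continuity, $e^{-\eta}-e^{-\eta'}=s_*$ at every pair of support points, including coincident ones. Choose $d+2$ support points with distinct $y$. In this case only, let $\eta,\eta',Z,Z'$ denote the matrices formed from these points.

The values $y'$ are also distinct. Indeed, $y_1'=y_2'$ would give $\eta_{11}=\eta_{12}=\eta_{22}$. Then $\|z_1-z_2\|^2=\eta_{11}-2\eta_{12}+\eta_{22}=0$, and so $a_1=a_2$.

Suppose that $s_*>0$, so that $m\le d$. Since $0<s_*e^{\eta_{ij}}<1$,

$$\eta'=\eta-\log(1-s_*e^\eta)=\eta+\sum_{n\ge1}\frac{s_*^n}{n}e^{n\eta}.$$

There is a nonzero $u\in\mathbb R^{d+2}$ with $\sum_iu_i=0$ and $Z'^\top u=0$. Expanding $e^{nz_i^\top z_j}$ over multi-indices $\ell$ gives

$$0=u^\top\eta'u=\|Z^\top u\|^2+\sum_{n\ge1}\sum_\ell\frac{s_*^n\,n^{|\ell|}}{n\,\ell!}\Big(\sum_iu_ie^{na_i}z_i^\ell\Big)^2.$$

Every square therefore vanishes. Polynomials interpolate arbitrary values at the distinct points $(e^{a_i},z_i)$, so $u=0$, a contradiction.

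If $s_*<0$, exchange the roles of $\eta$ and $\eta'$ and choose $u$ with $\sum_i u_i=0$ and $Z^\top u=0$. This needs no restriction on $m$.

*Case 2: $s_*=0$.* Taking logarithms in (S2) gives

$$\eta'=\eta+s\,\Xi+F,\qquad \Xi=e^\eta,\qquad \|F\|\le\|F\|_F=o(N|s|). \tag{S3}$$

Here $\Xi=\sum_\ell f_\ell f_\ell^\top/\ell!$ with $f_\ell=(e^{a_i}z_i^\ell)_{i\le N}$, so $\Xi$ is positive semidefinite.

Some function $e^az^\ell$ is not affine in $z$ on the support of $\nu$. Otherwise the polynomials in $z$ would span a space of dimension at most $d+1$ there, so $z$ would take at most $d+1$ values. The case $\ell=0$ would make $a$ a function of $z$, and $y$ would also take at most $d+1$ values.

Fix such an $\ell$, and let $\Pi$ project onto the orthogonal complement of $1_N$ and the columns of $Z$. By weak convergence and Assumption 1, $\|\Pi f_\ell\|^2/N$ has a positive limit. Hence the unit vector $g=\Pi f_\ell/\|\Pi f_\ell\|$ satisfies $g^\top\Xi g\ge cN$.

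If $s<0$, then (S3) gives the contradiction

$$0\le\|Z'^\top g\|^2=g^\top\eta'g=s\,g^\top\Xi g+o(N|s|)<0.$$

If $s>0$, then $m\le d$. The span of $g$ and the columns of $Z$ has dimension $d+1$, so it contains a unit vector $u$ with $Z'^\top u=0$. This vector is orthogonal to $1_N$, and (S3) gives

$$0=\|Z^\top u\|^2+s\,u^\top\Xi u+o(Ns).$$

Thus $\|Z^\top u\|^2=o(N)$ and $u^\top\Xi u=o(N)$. The first relation forces $u=\pm g+o(1)$. Since $\|\Xi\|\le CN$, the second then contradicts $g^\top\Xi g\ge cN$. This proves (S1), and hence part (ii).

For part (i), (S1) and $\phi_\eta\ge c$ give $|\eta-\eta'|_2\le C|q-q'|_2$. By (3) and Lemma 1, $\operatorname{dist}(\theta,\theta')^2\le C|q-q'|_2^2$. The diagonal contributes at most $C\operatorname{dist}(\theta,\theta')^2/N$ to the right side, and this can be absorbed into the left side.

For the converse, Assumption 1 implies that the $d+1$ types have affinely independent positions. The $(d+1)\times(d+1)$ matrix $\eta$ of the types is therefore positive definite on $1_{d+1}^\perp$. The same holds for $\eta'=-\log(e^{-\eta}-s)$ when $s=\rho/p'-\rho/p$ is small. Every symmetric matrix with this property has the form $a'1^\top+1a'^\top+Z'Z'^\top$ with $Z'\in\mathbb R^{(d+1)\times d}$. Centering the positions over the $N$ nodes only alters $a'$. Finally, $\phi(\kappa+s,\eta')=\phi(\kappa,\eta)$. This completes the proof of Theorem 1.

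### S1.2 Proof of Theorem 2

We need three lemmas. Besides Assumptions 1 and 3, their proofs use only Theorem 1(i) and the following facts:

- On the relevant compact set, $\phi$ is smooth and $\phi_\eta\ge c$.
- As a function of $\eta$, $\phi$ is analytic and bounded on a fixed complex neighborhood of the relevant interval.
- For admissible $\kappa$, both $\phi$ and $1-\rho\phi$ are bounded away from zero.

In particular, the proofs remain valid when $\kappa$ is a vector of fixed length.

**Lemma 3.** *With high probability, Step 2 selects $m=d$, and the true positions can be orthogonally transformed so that $\delta=\theta-\tilde\theta$ satisfies $\delta\in\mathcal V(\tilde\theta)$ and $|\delta|_\infty\le C\epsilon$.*

*Proof.* Let $Y$ be the rescaled matrix in Step 2. Its entries above the diagonal are independent, with means $q_{ij}$. Their sizes and variances are at most $C/(\pi_0\rho)$. Lemma 2 gives $\|Y-q\|\le CND^{-1/2}\log N$ with high probability.

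By analyticity, $\phi(\kappa,\cdot)$ is within $1/N$ of a polynomial of degree $n=O(\log N)$. Applied entrywise to $\eta$, which has rank at most $d+2$, this polynomial gives a matrix $q^\circ$ of rank at most $\binom{n+d+2}{d+2}\le r_N$. Therefore $\|\bar q-q^\circ\|_F\le2\sqrt{2r_N}\,\|Y-q^\circ\|$, and

$$|\bar q-q|_2\le C\sqrt{r_N/D}\,\log N=o(\pi_0\epsilon).$$

Consider the candidate with $m=d$ and $\kappa'$ nearest to $\kappa$. Since $\phi_\eta\ge c$, we have $|\eta^\circ-\eta|_2=o(\pi_0\epsilon)$. The approximation in Step 2(b) is within $2\|\eta^\circ-\eta\|_F$ of $ZZ^\top$, and Step 2(c) does not increase the distance to the truth. By (3) and Lemma 1, this candidate is within $o(\pi_0\epsilon)$ of $\theta$, so it passes the test in Step 2.

The selected candidate thus has $m\le d$, and Theorem 1(i) gives $\operatorname{dist}(\theta,\theta')\le C\pi_0\epsilon$. If $m<d$, this distance would be at least $\sqrt{c_0}$. Hence $m=d$. Transform the true positions so that $|\theta-\theta'|_2\le C\pi_0\epsilon$.

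We turn to Step 3. By Hoeffding's inequality, with high probability

$$\frac1{\pi_0N}\sum_{j:\{i,j\}\in\Psi_b}h_jh_j^\top\succeq cI\qquad\text{for all } i.$$

Replacing $h_j$ by $h_j'$ changes the left side by $O(\epsilon)$. So every $f_i$ is strongly convex on the ball, with modulus at least $c$. Its gradient at $y_i$ is

$$\frac1{\pi_0N}\sum_{j:\{i,j\}\in\Psi_b}h_j'\Big[\{\phi(\kappa',y_i^\top h_j'+a_j')-q_{ij}\}-\{A_{ij}/\rho-q_{ij}\}\Big].$$

The first part is $O(\epsilon)$ by the Cauchy–Schwarz inequality. Given the split and the data on $\Psi_a$, Bernstein's inequality bounds the second part by $C\pi_0^{-1}\sqrt{\log N/D}\le C\epsilon$ for all $i$, with high probability. Every minimizer is therefore within $C\epsilon$ of $y_i$, and centering preserves this bound.

Finally, let the orthogonal matrix $O$ minimize $\|\tilde Z-ZO\|_F$. Then $\tilde Z^\top ZO$ is symmetric. Also $\|Z(O-I)\|_F\le2\|\tilde Z-Z\|_F$, so $\|O-I\|\le C\epsilon$. Replacing $Z$ by $ZO$ proves the lemma. ∎

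Let $\dot q$ be the derivative of $q$ at $\theta$. Define the quadratic forms

$$\mathcal Q(v)=\frac1{N^2}\sum_{i<j}\frac{\dot q[v]_{ij}^2}{q_{ij}(1-\rho q_{ij})},\qquad \tilde{\mathcal Q}_G(v)=\frac1{N^2}\sum_{\{i,j\}\in G}\tilde\omega_{ij}B_1[v]_{ij}^2.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product associated with $|\cdot|_2$ on directions. Define the vector $S_G(X)$ by

$$\langle S_G(X),v\rangle=\frac1{N^2}\sum_{\{i,j\}\in G}\tilde\omega_{ij}X_{ij}B_1[v]_{ij}\qquad\text{for all }v.$$

Its block for node $i$ is $N^{-1}\sum_{j:\{i,j\}\in G}\tilde\omega_{ij}\phi_\eta(\tilde\kappa,\tilde\eta_{ij})\tilde h_jX_{ij}$. Its zeroth block is $N^{-2}$ times a sum of the $X_{ij}$ with bounded coefficients. Let $\pi_G\ge c$ be the probability that a pair is assigned to $G$.

**Lemma 4.** *With high probability, the following hold for every union $G$ of folds and all $v$ and $X$:*

$$|\tilde{\mathcal Q}_G(v)-\pi_G\mathcal Q(v)|\le C\epsilon|v|_2^2, \tag{S4}$$

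$$|L_GX|_2\le C|X|_2,\qquad |L_GX|_\infty\le C|S_G(X)|_\infty\le C|X|_\infty. \tag{S5}$$

*Moreover, $\mathcal Q(v)\ge c|v|_2^2$ on $\mathcal V(\theta)$ and $\tilde{\mathcal Q}_G(v)\ge c|v|_2^2$ on $\mathcal V(\tilde\theta)$. Each of these subspaces is complementary to the null space of its form, and every null vector has $v_0=0$.*

*Proof.* The term of $\mathcal Q(v)$ indexed by $\{i,j\}$ is at most $CN^{-2}(|v_0|^2+\|v_i\|^2+\|v_j\|^2)$. As quadratic forms, the terms therefore have norm at most $C/N$, and their sum has norm at most $C$. Apply Lemma 2 with $b,\sigma^2\le C/N$. It shows that the sum over $G$ differs from $\pi_G\mathcal Q$ by at most $C\sqrt{\log N/N}\le C\epsilon$ in norm. This event is unaffected by orthogonal transformations of the positions. Replacing $\theta$ by $\tilde\theta$ adds an error $O(\epsilon)$ by Lemma 3. This proves (S4).

Let $v\in\mathcal V(\theta)$. For small $t$, the matrix $Z^\top(Z+tV)$ is symmetric and positive definite, so $\operatorname{dist}(\theta,\theta+tv)=|t|\,|v|_2$. Letting $t\to0$ in Theorem 1(i) gives $\mathcal Q(v)\ge c|v|_2^2$.

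Now let $v\in\mathcal V(\tilde\theta)$. Adding $Z(Z^\top Z)^{-1}(\tilde Z-Z)^\top V$ to $V$ moves $v$ into $\mathcal V(\theta)$ and changes it by at most $C\epsilon|v|_2$. With (S4), this gives the lower bound for $\tilde{\mathcal Q}_G$.

Consider the directions with $v_0=0$ that move $\tilde a$ by $-\tilde Zb$ and $\tilde Z$ by $1_Nb^\top+\tilde Z\Gamma$, where $b\in\mathbb R^d$ and $\Gamma$ is skew-symmetric. They lie in the kernel of $B_1$ and form a space of dimension $d(d+1)/2$. This is the number of constraints defining $\mathcal V(\tilde\theta)$. The two spaces meet only at zero, so they are complementary. The same argument applies at $\theta$.

It follows that $v=L_GX$ satisfies the normal equations in every direction, that is, $S_G(B_1[v])=S_G(X)$. Hence $c|v|_2^2\le\langle S_G(X),v\rangle$, which gives $|v|_2\le C|S_G(X)|_2\le C|X|_2$.

The block of the normal equations for node $i$ reads $H_iv_i=S_G(X)_i+O(|v|_2)$, where

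$$H_i=\frac1N\sum_{j:\{i,j\}\in G}\tilde\omega_{ij}\,\phi_\eta(\tilde\kappa,\tilde\eta_{ij})^2\,\tilde h_j\tilde h_j^\top.$$

For a direction $u$ supported on node $i$, Assumption 1 gives $\mathcal Q(u)\ge cN^{-2}\sum_{j\ne i}(h_j^\top u_i)^2\ge c|u|_2^2$. By (S4), $H_i\succeq cI$. This proves (S5). ∎

From now on we condition on the split and on the data in $\Psi_a\cup\Psi_b$, and assume that the events of Lemmas 3 and 4 occur. Put $W=A/\rho-q$. Its entries on the $K$ folds are then independent and centered, with sizes and variances at most $C/\rho$.

**Lemma 5.** *If $G$ consists of $n!$ folds, where $n\le k$, then:*

*(a) $\mathbb E|\hat\delta_G|_\infty^r\le C_r\epsilon^r$ for every $r\ge1$;*

*(b) $|\mathbb E\hat\delta_G-\delta|_\infty\le C\epsilon^{n+1}$;*

*(c) for every $g$ with $|g|_2\le1$,*
$$\operatorname{Var}\langle g,L_GW\rangle\le \frac C{ND},\qquad \operatorname{Var}\langle g,\hat\delta_G-L_GW\rangle\le \frac{C\epsilon^2}{ND}.$$

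*Proof.* The entry $q_{ij}$ depends only on $(\kappa,y_i,y_j)$ and has bounded derivatives. Thus, for each $j\le l$,

$$|B_l[v^1,\dots,v^l]|_\infty\le C\prod_{i}|v^i|_\infty,\qquad |B_l[v^1,\dots,v^l]|_2\le C|v^j|_2\prod_{i\ne j}|v^i|_\infty. \tag{S6}$$

Taylor's formula gives $q-\tilde q=\sum_{l=1}^nB_l[\delta,\dots,\delta]+\mathcal R$ with $|\mathcal R|_\infty\le C\epsilon^{n+1}$. Since $\delta\in\mathcal V(\tilde\theta)$, we have $L_GB_1[\delta]=\delta$. Substituting in (4),

$$\hat\delta_G=\delta+L_GW+L_G\mathcal R-\sum_{l=2}^nL_G\big(B_l[\hat\delta_{G_1},\dots,\hat\delta_{G_l}]-B_l[\delta,\dots,\delta]\big). \tag{S7}$$

We argue by induction on $n$. The sum is empty for $n=1$. For $n\ge2$, the vectors $\hat\delta_{G_1},\dots,\hat\delta_{G_n}$ use disjoint sets of pairs and are independent.

Each coordinate of $S_G(W)$ is a sum of independent centered variables bounded by $C/D$, with total variance at most $C/D$. Bernstein's inequality and a union bound give $\mathbb E|S_G(W)|_\infty^r\le C_r(\log N/D)^{r/2}$. Part (a) now follows from (S5)–(S7).

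By independence, the expectation of $B_l[\hat\delta_{G_1},\dots,\hat\delta_{G_l}]$ is $B_l[\mathbb E\hat\delta_{G_1},\dots,\mathbb E\hat\delta_{G_l}]$. Each argument is $\delta+O(\epsilon^n)$ by induction. By (S6), this expectation differs from $B_l[\delta,\dots,\delta]$ by $O(\epsilon^{n+l-1})$. Since $l\ge2$, part (b) follows.

Write $\langle g,L_GW\rangle=\sum_{i<j}c_{ij}W_{ij}$. By (S5), $\sum c_{ij}^2\le C/N^2$, which gives the first bound in (c).

For the second bound, fix all arguments of $\langle g,L_GB_l[\hat\delta_{G_1},\dots,\hat\delta_{G_l}]\rangle$ except the $j$th. By (S5) and (S6), the result is a linear functional of $\hat\delta_{G_j}$ whose norm with respect to $|\cdot|_2$ is at most $C\prod_{i\ne j}|\hat\delta_{G_i}|_\infty$. By induction, its conditional variance is at most $C(ND)^{-1}\prod_{i\ne j}|\hat\delta_{G_i}|_\infty^2$. The Efron–Stein inequality and part (a) bound the total variance by $C\epsilon^{2(l-1)}/(ND)$. This proves (c). ∎

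We can now finish the proof. The Fisher information in direction $v$ is $ND\,\mathcal Q(v)$. Put $\iota=\min_{v_0=1}\mathcal Q(v)$. By Lemma 4, the minimum can be taken over $\mathcal V(\theta)$, so $\iota\asymp1$. Since $|d\kappa/dp|=\rho/p^2$,

$$\mathcal I=\rho^2p^{-4}ND\,\iota=p^{-4}\iota\,D^3/N. \tag{S8}$$

Let $G$ be the union of all folds. By Lemma 4, the minima $\iota$ and $\tilde\iota$ are attained at directions of bounded $|\cdot|_2$ norm. So (S4) gives $|\tilde\iota-\iota|\le C(\epsilon+\pi_0)$.

Let $v^*\in\mathcal V(\tilde\theta)$ attain $\tilde\iota$, and put $\Delta=B_1[v^*]$. In the weighted inner product on $G$, the matrix $\Delta$ is orthogonal to every $B_1[u]$ with $u_0=0$. The normal equations therefore yield

$$(L_GW)_0=\frac1{N^2\tilde\iota}\sum_{\{i,j\}\in G}\tilde\omega_{ij}\Delta_{ij}W_{ij}. \tag{S9}$$

Since $\operatorname{Var}W_{ij}=\{1+O(\epsilon)\}/(\rho\tilde\omega_{ij})$, this sum has variance $\{1+O(\epsilon)\}/(ND\tilde\iota)$. Also $|\Delta|_\infty\le C\sqrt N|v^*|_2\le C\sqrt N$. Each summand is thus at most $C/(\sqrt ND)$, which is $O(D^{-1/2})$ times the standard deviation. Lindeberg's theorem applies.

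By Lemma 5, the remainder $\hat\kappa-\kappa-(L_GW)_0$ has mean $O(\epsilon^{k+1})$ and variance $O\{\epsilon^2/(ND)\}$. Assumption 3 gives

$$ND\,\epsilon^{2k+2}\le D^{-\gamma}(\log N)^C\to0.$$

Hence $(ND\tilde\iota)^{1/2}(\hat\kappa-\kappa)\to N(0,1)$. The bounds are uniform on the conditioning event, so the limit also holds unconditionally. The first claim follows from (S8), and the second from the delta method. This completes the proof of Theorem 2.

### S1.3 Proof of Theorem 3

*Upper bounds.* On the conditioning event, Lemma 5 gives

$$\mathbb E(\hat p-p)^2\le\rho^{-2}\,\mathbb E(\hat\kappa-\kappa)^2\le CN/D^3,$$

and $|\hat p-p|\le1$ always. Summing Lemma 5(c) over an orthonormal basis, which has $O(N)$ elements, and adding the squared bias gives $\mathbb E|\hat\theta-\theta|_2^2\le C/D$.

We have $\operatorname{logit}(P_{ij})=\log(\rho/p)+\eta_{ij}$. So whenever $|\hat\delta_G|_\infty\le1$,

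$$\|\hat P-P\|_F^2/D^2\le C\{(\hat p-p)^2+|\hat\theta-\theta|_2^2\}.$$

By Lemmas 3, 4 and 5(a), the excluded events have probability $O(N^{-4})$. Both losses are at most $N^2$, so these events contribute $O(N^{-2})$, which is within the stated rates. If $p$ is known, use it in place of $\hat p$.

*Lower bounds.* Start from a configuration that satisfies the assumptions with $(\mu/2,2c_0)$. Compare $p=1$ with $p'=1/(1+t)$ and $\alpha_i'=\alpha_i+\frac12\log(1+t)$, where $t=c_1\min\{1,(N/D^3)^{1/2}\}$. For small $c_1$, both points belong to the class.

The two points have the same $\eta$, and $q_{ij}-q_{ij}'=\rho t\,q_{ij}q_{ij}'$. Their Kullback–Leibler divergence is at most

$$\sum_{i<j}\frac{\rho^2(q_{ij}-q_{ij}')^2}{\rho q_{ij}'(1-\rho q_{ij}')}\le CN^2\rho^3t^2\le Cc_1^2. \tag{S10}$$

On the other hand, $|p-p'|\ge ct$ and $\|P-P'\|_F\ge cDt$. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) gives the term $\min(1,N/D^3)$ for both risks.

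For the term $1/D$, fix $p$ and replace $\alpha_i$ by $\alpha_i+c_1\zeta_i/\sqrt D$, with $\zeta\in\{0,1\}^N$. For small $c_1$, all these points belong to the class. Changing one coordinate of $\zeta$ gives divergence at most $CN\rho c_1^2/D=Cc_1^2$. Since $\|b1_N^\top+1_Nb^\top\|_F^2\ge2N\|b\|^2$ for every vector $b$,

$$\frac{\|P_\zeta-P_{\zeta'}\|_F^2}{D^2}\ge\frac c{ND}\sum_i|\zeta_i-\zeta_i'|.$$

Assouad's lemma (Tsybakov 2009, Chapter 2) gives the lower bound $c/D$. This completes the proof of Theorem 3.

### S1.4 Proof of Theorem 4

Since $T\le N^k$, the events of Lemmas 3 and 4 hold in all layers with high probability. Condition on all splits and pilot data. The weights $\tilde\iota_t\asymp1$ are then fixed, and the layers remain independent.

The weighted average of the sums (S9) has variance $\{1+O(\epsilon)\}/(ND\sum_t\tilde\iota_t)$. Its summands are at most $C/(T\sqrt ND)$, so Lindeberg's theorem applies. By Lemma 5, the weighted average of the remainders has mean $O(\epsilon^{k+1})$ and variance $O\{\epsilon^2/(TND)\}$. It is negligible because $TND\,\epsilon^{2k+2}\to0$.

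Since $\tilde\iota_t/\iota_t\to1$ uniformly in $t$, (S8) gives the normal limit. The same moment bounds give $\mathbb E(\hat p_\dagger-p)^2\le CN/(TD^3)$, on taking the exceptional probability below $N^{-k-2}$.

For the lower bound, use the two-point construction of Section S1.3 in every layer, with step size $c_1\min[1,\{N/(TD^3)\}^{1/2}]$. The layers then share their popularity parameters, and the divergence is $T$ times the sum in (S10), hence at most $Cc_1^2$. This completes the proof of Theorem 4.

### S1.5 Proof of Theorem 5

Extend $\Omega_m$ by allowing $\beta'\in[-1,2]$, and put $s=(\kappa'-\kappa,\beta'-\beta)$. It is enough to prove that, for large $N$ and $m\le d$,

$$\|s\|\le C|q-q'|_2. \tag{S11}$$

Indeed, Theorem 1(i) then follows as in Section S1.1. The three facts at the start of Section S1.2 hold for the new $\phi$. For the third, note that $1-\rho\phi\ge p^*/(1+\kappa e^\eta)$ at admissible parameters. So Lemmas 3–5 apply and give $(\hat\kappa-\kappa,\hat\beta-\beta)=O_p\{(ND)^{-1/2}\}$, which implies the theorem.

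Suppose that (S11) fails along a subsequence, so that $s\ne0$ and $|q-q'|_2=o(\|s\|)$. As before, we may assume that $m$ is constant, that $p^*,\kappa,\beta,\kappa',\beta'$ and $s/\|s\|$ converge, and that the empirical distribution of $(y_i,y_i')$ converges to some $\nu$.

By Assumption 4, the support of $y$ contains a segment $\{(a,e^wz_0):w\in U\}$, where $z_0$ is a unit vector and $U$ is an open interval. On this segment $\eta=2a+e^{w+w'}$. We use the following classical argument of Levi-Civita type.

> (★) If $\psi$ is analytic and the kernel $\psi(2a+e^{w+w'})$ on $U\times U$ has finite rank, then $f(w)=\psi(2a+e^w)$ extends to an entire function of exponential type.

To prove (★), note that the translates $f(\cdot+w')$ lie in a finite-dimensional space, and hence so do their derivatives in $w'$. Thus $f$ solves a nontrivial linear differential equation with constant coefficients.

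*Case 1: $s$ has a nonzero limit.* Write $\kappa,\beta,\kappa',\beta'$ for the limiting values. On the support we have $\phi(\kappa,\beta,\eta)=\phi(\kappa',\beta',\eta')$. Therefore $e^{\eta'}=\mathcal M(e^\eta)$ for a Möbius map $\mathcal M$ that is positive and increasing on the relevant range.

The kernel $\eta'$ has finite rank. By (★) and analytic continuation, $\mathcal M\{\exp(2a+e^w)\}=e^{f(w)}$ has no zeros or poles in $\mathbb C$. Since $\exp(2a+e^w)$ takes every nonzero complex value, $\mathcal M$ has no zero or pole in $\mathbb C\setminus\{0\}$. Being positive and increasing, it must be $\mathcal M(\xi)=\lambda\xi$. Hence

$$\beta+\frac\xi{1+\kappa\xi}=\beta'+\frac{\lambda\xi}{1+\kappa'\lambda\xi}$$

identically in $\xi$. Expanding at $\xi=0$ gives $\beta=\beta'$, $\lambda=1$ and $\kappa=\kappa'$, a contradiction.

*Case 2: $s\to0$.* Define

$$H_s(\eta)=-\frac{s_1\,\partial_\kappa\phi+s_2\,\partial_\beta\phi}{\phi_\eta}=(s_1-\kappa^2s_2)e^\eta-2\kappa s_2-s_2e^{-\eta}.$$

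Then $\phi(\kappa',\beta',\eta+H_s(\eta))=\phi(\kappa,\beta,\eta)+O(\|s\|^2)$. Since $\phi_\eta\ge c$, we obtain

$$\Big|\frac{\eta'-\eta}{\|s\|}-H(\eta)\Big|_2\to0,\qquad H(\eta)=b_1e^\eta+b_2+b_3e^{-\eta},\quad(b_1,b_3)\ne(0,0), \tag{S12}$$

where $H$ is the limit of $H_s/\|s\|$.

The function $H(2a+e^w)$ grows doubly exponentially along $\operatorname{Im}w=0$ or along $\operatorname{Im}w=\pi$. By (★), the kernel $H(\eta)$ has infinite rank on the segment. Choose $2d+5$ row points and $2d+5$ column points on which it is nonsingular.

Small fixed balls around these points each contain a positive fraction of the nodes. Average the rows and columns of both matrices in (S12) over these balls. The averaged $H(\eta)$ has smallest singular value bounded away from zero. The averaged $(\eta'-\eta)/\|s\|$ has rank at most $2d+4$. By (S12), their difference tends to zero, a contradiction. This proves (S11) and completes the proof of Theorem 5.

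## S2 Verification of Assumptions 1 and 2

Let $d\le M$ and $p\ge p_0$. Draw the $x_i$ independently from a compactly supported distribution with at least $d+2$ support points, under which $z$ has a nonsingular covariance matrix. With $\bar z$ the sample mean, replace $(\alpha_i,z_i)$ by

$$(\alpha_i+\bar z^\top z_i-\|\bar z\|^2/2,\ z_i-\bar z).$$

This centers the positions without changing $P$, and it converges to an invertible affine map. Assumption 1 then follows from the law of large numbers.

For Assumption 2, choose $d+2$ points in the limiting support at mutual distances greater than $4b$, for some $b>0$. Almost surely, the ball of radius $b$ around each eventually contains at least $cN$ nodes. Any $d+1$ centers miss one of the concentric balls of radius $2b$. The average in Assumption 2 is therefore at least $cb^2$.
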